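# Polynomial Approximation for General Log-Concave Distributions with Polylogarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-degree polynomial approximation underlies most guarantees for agnostic learning. For log-concave distributions, degree bounds with mild dependence on the dimension have required product structure, strong log-concavity, or a target that depends on few directions. We remove these restrictions. For every isotropic log-concave distribution on $\mathbb R^d$ and every $p<2$, each function with $\mathbb E|\nabla f|^2\le 1$ is within $\epsilon$ in $L^p$ of a polynomial of degree $\log^{13}(3d)\cdot\exp(O_p(\epsilon^{-2}\log(1/\epsilon)))$. The error is integrated over the whole space, with no exceptional set. Logarithmic growth in $d$ and exponential growth in $1/\epsilon$ are both necessary, and the statement is false at $p=2$. We derive consequences for $L_1$ polynomial regression and for moment matching. The proof tracks the frequency of a dual witness along the probability flow ODE. When the curvature of the noised density fails to contract this frequency, we show that a single fixed direction detects the failure, and we lower the frequency with a polynomial in that direction.

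## 1 Introduction

The $L_1$ polynomial regression algorithm of Kalai, Klivans, Mansour and Servedio (2008) is the standard method for learning with arbitrary label noise. It fits a polynomial of degree $k$ and thresholds it, in time $d^{O(k)}$. If the inputs have law $\mu$, its excess error over a target $f$ is controlled by the case $p=1$ of
$$
\mathcal E_{k,p}(f):=\inf_{\deg P\le k}\|f-P\|_{L^p(\mu)}. \tag{1}
$$
By duality, the same quantity measures how much the moments of order at most $k$ reveal about a reweighting of $\mu$.

For Gaussian inputs, the Hermite expansion gives $\mathcal E_{k,2}(f)\le (k+1)^{-1/2}$ for every 1-Lipschitz $f$, in every dimension. Log-concave distributions are the usual next step, and much less is known about them. Bizeul and Klartag (2025a) studied Lipschitz regression under log-concave designs with the decay of (1) as a hypothesis. They gave explicit rates in dimension one and for product measures. Very recently, Bizeul (2026) proved the Gaussian rate for strongly log-concave measures.

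A general log-concave law has exponential tails, possibly along many unknown directions, and a polynomial that fits well on typical inputs can be enormous on those tails. The degree bounds that we know in this generality grow at least exponentially with the number of directions on which the target depends (Kane, Klivans and Meka, 2013; Koehler and Wu, 2025). We therefore ask:

> *Under an arbitrary isotropic log-concave distribution, is every Lipschitz function close to a polynomial whose degree is nearly independent of the dimension?*

**Our Contributions.**

- We answer the question positively in $L^p$ for every $p<2$ (Theorem 1). At any fixed accuracy, degree $O(\log^{13}d)$ suffices.
- We apply this to smoothed agnostic learning of arbitrary classifiers, to concepts with small boundary, and to moment matching (Table 1). For smoothed learning under log-concave inputs, the dependence of the degree on the intrinsic dimension falls from exponential to polylogarithmic.
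- We show that degree $\Omega(\log d)$ and degree $\exp(\Omega(1/\epsilon))$ can each be necessary, already in $L^1$ (Proposition 5).
- The proof has two new ingredients. The first shows that the rare region where a noised log-concave density loses curvature can be detected along a fixed direction (Proposition 9). The second uses that direction to lower the frequency of a function while keeping most of its vanishing moments (Proposition 10).

### 1.1 Related Work

Under Gaussian inputs, Klivans, O'Donnell and Servedio (2008) bounded the degree in terms of surface area, and Pesenti, Slot and Wiedmer (2026) nearly optimized that bound. Under log-concave inputs, Kalai et al. (2008) treated halfspaces, and Kane et al. (2013) treated functions of a few halfspaces. Chandrasekaran et al. (2024) introduced the smoothed benchmark used below for concepts of low intrinsic dimension. Koehler and Wu (2025) strengthened their bounds. For discrete correlated distributions, see Chandrasekaran et al. (2026) and Feng et al. (2026). The logarithmic rate under exponential weights on the line is discussed by Lubinsky (2007) and Bizeul and Klartag (2025b).

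The curvature of a noised density acts as a time-dependent contraction rate for the probability flow. Kim and Milman (2012) used this to construct transport maps, and Gao and Zhu (2024) used it to analyze samplers for strongly log-concave data. The version for Rayleigh quotients that we need, Lemma 7, is due to Klartag and Putterman (2021). Deducing lower bounds from logarithmic convexity is classical (Agmon and Nirenberg, 1967). We also rely on two results from the theory of Eldan's (2013) stochastic localization, stated as Facts 1 and 2.

**Notations.**

- $\Lambda:=\log(3d)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the norm of $L^p(\mu)$.
- $\mathcal P_k$ is the space of polynomials of total degree at most $k$. We write $h\perp\mathcal P_k$ if $\int hP\,d\mu=0$ for all $P\in\mathcal P_k$.
- $\gamma_s$ is the density of $\mathcal N(0,sI)$, and $H_sF:=F*\gamma_s$.
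- $C_P$, $\mathrm{KL}$ and $\mathcal W_1$ denote the Poincaré constant, relative entropy and 1-Wasserstein distance.
- The letters $c,C$ denote positive universal constants, and $C_p$ denotes a constant depending only on $p$. Their values may change between occurrences.

## 2 Preliminaries

Let $\mu$ be isotropic and log-concave, let $X\sim\mu$, and set $Y_s=X+B_s$ for an independent standard Brownian motion $B$. The law $\mu_s$ of $Y_s$ has a smooth log-concave density $\rho_s=e^{-V_s}$. The probability flow ODE $\dot z_s=\frac12\nabla V_s(z_s)$ has the same marginals as $Y_s$ (Song et al., 2021).

Let $\mu_{s,y}$ be the law of $X$ given $Y_s=y$. It is $1/s$-strongly log-concave. Denote its mean by $a_s(y)$ and its covariance by $A_s(y)$. Then
$$
\nabla V_s(y)=\frac{y-a_s(y)}{s},\qquad Da_s=\frac{A_s}{s},\qquad \nabla^2V_s=\frac1s\Big(I-\frac{A_s}{s}\Big),\qquad 0\preceq A_s\preceq sI. \tag{2}
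$$
Thus the curvature is close to $1/s$ wherever $A_s$ is bounded. The operator $Q_s\varphi(y):=\int\varphi\,d\mu_{s,y}$ is the adjoint of $H_s:L^2(\mu_s)\to L^2(\mu)$. Since $s\nabla Q_s\varphi(y)=\mathrm{Cov}_{\mu_{s,y}}(\varphi,x)$, we have
$$
|\nabla Q_s\varphi|^2\le Q_s(\varphi^2)/s. \tag{3}
$$

We use four published facts.

**Fact 1** (Klartag and Lehec, 2022, Lemma 5.2, combined with Klartag, 2023). There is a universal $c_0\in(0,1)$ such that $\mathbb P(\|A_s(Y_s)\|\ge2)\le e^{-c_0s}$ for all $s\ge C\Lambda^2$.

In those papers, $A_s(Y_s)$ is the covariance of stochastic localization at time $1/s$.

**Fact 2** (Klartag, 2023; Bobkov and Ledoux, 1997). Every log-concave law $\nu$ on $\mathbb R^d$ satisfies $C_P(\nu)\le C\Lambda\|\mathrm{Cov}(\nu)\|$. If $C_P(\nu)\le\sigma^2$ and $f$ is 1-Lipschitz with mean zero, then $\int e^{f/\sigma}d\nu\le3$.

We also use that $C_P$ is subadditive under convolution.

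**Fact 3** (see Bakry, Gentil and Ledoux, 2014). If $\nu$ is $1/s$-strongly log-concave, then $C_P(\nu)\le s$, and the mean of any law $\nu'$ is within $\sqrt{2s\,\mathrm{KL}(\nu'\|\nu)}$ of the mean of $\nu$.

**Fact 4** (Bourgain, 1991; Nazarov, Sodin and Volberg, 2002). For $P\in\mathcal P_n$ and $m\ge1$, we have $\|P\|_m\le(Cm)^n\|P\|_1$.

Fact 3 gives a gradient estimate. Let $\pi_y(dx)\propto e^{\langle y,x\rangle/s}\pi_0(dx)$, where $\pi_0$ is $1/s$-strongly log-concave. For $0<F\le1$, put $M(y)=\int F\,d\pi_y$. Then $s\nabla\log M$ is the difference between the means of $F\pi_y/M$ and $\pi_y$. Their relative entropy is at most $\log(1/M)$, so
$$
|\nabla\log M|\le\sqrt{2\log(1/M)/s}. \tag{4}
$$

## 3 Main Results

This section states the results. All proofs are in the Appendix.

### 3.1 Assumptions

**Assumption 1.** The law $\mu$ has a log-concave density on $\mathbb R^d$, mean zero and covariance $I$.

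The density need not be smooth or positive. For example, the uniform law on any convex body satisfies Assumption 1 after an affine change of variables.

### 3.2 Main Result

**Theorem 1.** *Suppose that Assumption 1 holds. Let $1\le p<2$ and $K\ge2$, and let $k$ be an integer with*
$$
k\ge\Lambda^{13}K^{C_pK}. \tag{5}
$$

*(a) For every $0<s\le1$ and $F\in L^2(\mu_s)$,*
$$\mathcal E_{k,p}(H_sF)\le e^{-Ks/2}\,\|F\|_{L^2(\mu_s)}.$$

*(b) For every locally Lipschitz $f$ with $|\nabla f|\in L^2(\mu)$,*
$$\mathcal E_{k,p}(f)\le CK^{-1/2}\,\|\nabla f\|_2.$$

The parameter $K$ is a squared frequency: polynomials of degree (5) capture the part of a function whose frequency is below $\sqrt K$. Taking $K=C/\epsilon^2$ gives the degree in the abstract. In particular, once $k\ge C_p\Lambda^{26}$, the rate does not involve the dimension:
$$
\mathcal E_{k,p}(f)\le C_p\sqrt{\frac{\log\log k}{\log k}}\;\|\nabla f\|_2 .
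$$

**Remark 1** (Comparison of degrees). For products of Laplace distributions, Bizeul and Klartag (2025a) approximate Lipschitz functions in $L^2$ with degree $(\log d)^{O(1/\epsilon)}$. Theorem 1 uses a weaker norm, but it needs no product structure, and its power of $\log d$ does not depend on $\epsilon$. For strongly log-concave laws, Bizeul (2026) obtains degree $O(\epsilon^{-2})$. Proposition 5 shows that this is impossible under Assumption 1.

**Remark 2** (The range of $p$). Part (b) is false at $p=2$, whatever the degree. For the Laplace law on $\mathbb R$, the centered functions with $\|f'\|_2\le1$ do not form a precompact subset of $L^2$ (Bizeul and Klartag, 2025a, Section 2.3.1). This does not exclude an $L^2$ bound for Lipschitz functions, which we do not prove.

### 3.3 Examples

We give three applications, all with $p=1$. Throughout, $0<\epsilon<1/3$ and $k(K):=\lceil\Lambda^{13}K^{CK}\rceil$ is the degree in (5).

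**Table 1.** The frequency parameter in each application. The degree is $k(K)$.

| Task | Hypothesis | $K$ |
|---|---|---|
| Smoothed agnostic learning | any classifier, noise level $\sigma$ | $2\sigma^{-2}\log(1/\epsilon)$ |
| Agnostic learning | boundary size $\Gamma$ | $C\Gamma^2\epsilon^{-3}$ |
| Moment matching in $\mathcal W_1$ | density ratios at most $B$ | $CB^2\epsilon^{-2}$ |

In the first two examples, $X\sim\mu$ and the label $\xi\in\{\pm1\}$ depends on $X$ arbitrarily.

**Example 1.** For $0<\sigma\le1$, let $\mathrm{opt}_\sigma=\inf_F\mathbb P(F(X+\sigma Z)\ne\xi)$. Here $Z$ is an independent standard Gaussian vector, and $F$ ranges over all measurable classifiers.

**Corollary 2.** *Let $k=k(2\sigma^{-2}\log(1/\epsilon))$. Then degree-$k$ $L_1$ regression has expected error at most $\mathrm{opt}_\sigma+2\epsilon$, using $\mathrm{poly}((d+1)^k,1/\epsilon)$ time and samples. If $F$ ranges only over classifiers that depend on at most $d'$ directions, then $\Lambda$ can be replaced by $\log(3d')$.*

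For the larger class of subexponential inputs, Koehler and Wu (2025) obtain degree $\exp(\widetilde O(d'\log(1/\epsilon)/\sigma))$. Our dependence on $\sigma$ is worse, but our dependence on $d'$ is polylogarithmic.

**Example 2.** For a classifier $F$, let $\delta_F(x)$ be the distance from $x$ to the points with the opposite label. We say that $F$ has boundary size $\Gamma\ge1$ if $\mu(\delta_F\le\delta)\le\Gamma\delta$ for all $\delta>0$.

**Corollary 3.** *With degree $k(C\Gamma^2\epsilon^{-3})$, the expected error of $L_1$ regression exceeds that of any classifier of boundary size $\Gamma$ by at most $2\epsilon$.*

**Example 3.** Kernel mean matching corrects covariate shift by choosing bounded weights that match feature means (Huang et al., 2006). With a polynomial kernel, it matches moments.

**Corollary 4.** *Let $\nu_1,\nu_2\le B\mu$ be probability measures with the same moments up to order $k(CB^2\epsilon^{-2})$. Then $\mathcal W_1(\nu_1,\nu_2)\le\epsilon$.*

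The distance here is not normalized by $\sqrt d$. The proof needs approximation over the whole space, because discarding even a rare set changes the moments.

Neither factor in (5) can be removed.

**Proposition 5.**

*(i) For all large $d$, there are an isotropic log-concave $\mu$ and a 1-Lipschitz $f$ with $\mathcal E_{k,1}(f)\ge c$ for all $k\le c\log d$.*

*(ii) There is an isotropic log-concave law on $\mathbb R$ such that, for each $k\ge2$, some 1-Lipschitz $f$ has $\mathcal E_{k,1}(f)\ge c/\log k$.*

## 4 Outline of the Proof of Theorem 1

Fix $p$ and $K$. Let $q>2$ be the exponent conjugate to $p$, and set
$$
m=\frac{4p}{2-p},\qquad \frac1{\bar q}=\frac1q+\frac1m=\frac12-\frac1m,\qquad s_0=C_p(K\Lambda)^{13},
$$
with $C_p$ sufficiently large. For nonzero $\varphi\in L^{\bar q}(\mu)$, define
$$
N_\varphi(s)=\int(Q_s\varphi)^2d\mu_s,\qquad D_\varphi(s)=\int|\nabla Q_s\varphi|^2d\mu_s,\qquad R_\varphi=\frac{D_\varphi}{N_\varphi}.
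$$
We call $R_\varphi$ the frequency of $\varphi$. Theorem 1 follows by duality from the next statement.

**Proposition 6.** *If (5) holds, $\|h\|_q\le1$ and $h\perp\mathcal P_k$, then $N_h(s)\le e^{-Ks}$ for all $0<s\le s_0$.*

The starting point is that curvature contracts the frequency.

**Lemma 7** (Klartag and Putterman, 2021). *With $g=Q_s\varphi$,*
$$
N_\varphi'=-D_\varphi,\qquad R_\varphi'\le-\frac1{N_\varphi}\int\langle\nabla^2V_s\nabla g,\nabla g\rangle\,d\mu_s\le0. \tag{6}
$$

If $\|\varphi\|_2\le1$, then $-\log N_\varphi$ is nonnegative and concave. For such $\varphi$,
$$
N_\varphi(s)\ge e^{-\kappa s}\quad\Longrightarrow\quad R_\varphi(s)\le\kappa\ \text{ and }\ N_\varphi(t)\ge e^{-\kappa t}\ \text{ for all }t\ge s. \tag{7}
$$

When $\kappa$ is at most $c_1:=c_0/m$, the exceptional set in Fact 1 is too rare to matter. The frequency then decays like $1/t$, which limits the number of vanishing moments.

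**Proposition 8.** *Let $\|\varphi\|_{\bar q}\le1$, $s\ge s_0$ and $N_\varphi(s)\ge e^{-c_1s}$. If $\varphi\perp\mathcal P_n$, then $n+1\le ms$.*

The difficulty is that we must handle $\kappa=K$, which is large. The energy of $Q_s\varphi$ can then lie almost entirely in the exceptional set, where (6) gives no contraction. The next result locates a part of that energy. Put $b_t(y)=y+a_t(y)$ and $c_2=\sqrt{c_0}/40$.

**Proposition 9.** *Let $L\ge1$ and $t\ge C(L\Lambda)^{13}$. Let $\nu$ be a probability measure concentrated on $\{\|A_t\|\ge9\}$ with $\mathrm{KL}(\nu\|\mu_t)\le Lt$. Then there is a vector $u$ with $|u|\le1$ such that*
$$
\nu\big(\langle u,b_t\rangle\ge c_2t\big)\ge e^{-\sqrt t}.
$$

Multiplying $\varphi$ by $e^{\eta\langle u,x\rangle}$, for a small constant $\eta$, amplifies this part by $e^{\Omega(t)}$. This outweighs the factor $e^{-\sqrt t}$, while the $L^2$ norm at time zero stays bounded. Replacing the exponential by a Taylor polynomial gives the following.

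**Proposition 10.** *There is $c_3>0$, depending only on $p$, with the following property. Let $\|\varphi\|_{\bar q}\le1$, $s\ge s_0$, $c_1\le\kappa\le K$ and $N_\varphi(s)\ge e^{-\kappa s}$. Then there is a polynomial $T$ with $\deg T\le5Ks$ and $\|T\|_{2m}\le2$ such that*
$$
N_{\varphi T}(S)\ge\exp\big(-(\kappa-c_3)S-2Ks\big)\qquad\text{for all }S\ge2s.
$$

Multiplication by $T$ uses up only $\deg T$ orders of vanishing moments. After $O(K)$ applications, at times that grow by a factor $O(K)$ each, we reach the setting of Proposition 8. This proves Proposition 6.

## 5 Conclusion

Under every isotropic log-concave distribution, polynomials of polylogarithmic degree approximate Lipschitz and Sobolev functions to any fixed accuracy in $L^p$, for $p<2$. This gives quasipolynomial-time guarantees for the unmodified $L_1$ regression algorithm, and it shows that polylogarithmic moment order controls bounded reweightings.

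Our exponents are not tight. The optimal power of $\log d$ lies between $1$ and $13$. The optimal dependence on accuracy lies between $\exp(\Omega(1/\epsilon))$ and $\exp(\widetilde O(1/\epsilon^2))$. The $L^2$ endpoint for Lipschitz functions also remains open, because our multipliers require a dual witness with more than two moments.

---

# Appendix

- Appendix A lists the key quantities.
- Appendix B proves Theorem 1 and Propositions 6, 8, 9 and 10.
- Appendix C proves the technical lemmas.
- Appendix D proves the results of Section 3.3.

## A Key Quantities

**Table 2.** Quantities used in the proofs.

| Quantity | Definition | Role |
|---|---|---|
| $m,\bar q$ | Section 4 | $\lVert hP\rVert_{\bar q}\le\lVert h\rVert_q\lVert P\rVert_m$ and $\lVert\varphi T\rVert_2\le\lVert\varphi\rVert_{\bar q}\lVert T\rVert_m$ |
| $c_0$ | Fact 1 | rarity of large posterior covariance |
| $c_1$ | $c_0/m\le1/4$ | frequency threshold in Proposition 8 |
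| $c_2$ | $\sqrt{c_0}/40$ | displacement in Proposition 9 |
| $\eta$ | see (8) | size of the exponential tilt |
| $c_3$ | $\min(c_1/10,\eta c_2/16)$ | decrease of frequency in Proposition 10 |
| $s_0$ | $C_p(K\Lambda)^{13}$ | initial noise level |

For $|u|\le1$, Fact 4 gives $\|\langle u,x\rangle^j\|_{2m}\le(Cmj)^j\le(eCm)^jj!$. We can therefore fix $0<\eta\le c_2/2$, depending only on $p$, such that
$$
\big\|\eta^j\langle u,x\rangle^j/j!\big\|_{2m}\le2^{-j}\qquad\text{for all }j\ge0\text{ and }|u|\le1. \tag{8}
$$
The constant in $s_0$ is chosen after $c_1,c_2,c_3$ and $\eta$.

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

By the Hahn–Banach theorem,
$$
\mathcal E_{k,p}(f)=\sup\Big\{\int fh\,d\mu:\ \|h\|_q\le1,\ h\perp\mathcal P_k\Big\}.
$$
Fix such an $h$. Since $\int hH_sF\,d\mu=\int FQ_sh\,d\mu_s$, part (a) follows from Cauchy–Schwarz and Proposition 6.

For part (b), assume that $\int f\,d\mu=0$ and $\|\nabla f\|_2=1$. Let $\tau_{-1}=0$ and $\tau_j=2^j/K$ for $0\le j\le J$, where $s_0/2<\tau_J\le s_0$. The variables $f_j=\mathbb E[f(X)\mid Y_{\tau_j}]$ and $h_j=\mathbb E[h(X)\mid Y_{\tau_j}]$ are reverse martingales, so
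$$
\int fh\,d\mu=\sum_{j=0}^J\mathbb E[(f_{j-1}-f_j)(h_{j-1}-h_j)]+\mathbb E[f_Jh_J].
$$
The Poincaré inequality for $\mu_{\tau_j,y}$ gives $\mathbb E(f_{j-1}-f_j)^2\le\mathbb E(f(X)-f_j)^2\le\tau_j$. Proposition 6 gives $\mathbb E(h_{j-1}-h_j)^2\le\mathbb Eh_{j-1}^2\le e^{-K\tau_{j-1}}$. Fact 2 gives $\mathbb Ef_J^2\le C\Lambda$. Hence
$$
\int fh\,d\mu\le K^{-1/2}\Big(1+\sum_{j\ge1}2^{j/2}e^{-2^{j-2}}\Big)+C\sqrt\Lambda\,e^{-Ks_0/4}\le CK^{-1/2}.\qquad\blacksquare
$$

### B.2 Proof of Proposition 6

By (7), it suffices to derive a contradiction from $N_h(s_0)\ge e^{-Ks_0}$.

By Fact 4, there is a constant $C_*$, depending only on $p$, such that $2\|P\|_{2m}\le e^{C_*s}$ whenever $s\ge1$, $\deg P\le s$ and $\|P\|_m\le1$. Put
$$
M=\max\{6K,\ 4(K+C_*)/c_3\},\qquad s_j=M^js_0,\qquad \kappa_j=K-jc_3/2.
$$
Let $J$ be the first index with $\kappa_J<c_1$, so that $J\le2K/c_3+1$. For $0\le j\le J$, we construct polynomials $P_j$ with
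$$
\deg P_j\le s_j,\qquad \|P_j\|_m\le1,\qquad N_{hP_j}(s_j)\ge e^{-\kappa_js_j}. \tag{9}
$$

Take $P_0=1$. Given $P_j$ with $j<J$, Hölder's inequality gives $\|hP_j\|_{\bar q}\le1$. Apply Proposition 10 to $\varphi=hP_j$ at time $s_j$, and set $P_{j+1}=e^{-C_*s_j}P_jT$. Its degree is at most $6Ks_j\le s_{j+1}$. Its $L^m$ norm is at most $e^{-C_*s_j}\|P_j\|_{2m}\|T\|_{2m}\le1$. Finally,
$$
N_{hP_{j+1}}(s_{j+1})\ge\exp\big(-(\kappa_j-c_3)s_{j+1}-2(K+C_*)s_j\big)\ge e^{-\kappa_{j+1}s_{j+1}}.
$$
This proves (9).

If the constant in (5) is large enough, then $k\ge(m+1)s_J$. The function $hP_J$ is orthogonal to $\mathcal P_n$ for $n=k-\deg P_J\ge ms_J$. This contradicts Proposition 8 at time $s_J$. $\blacksquare$

### B.3 Proof of Proposition 8

Write $N,R$ for $N_\varphi,R_\varphi$. By (7), $R(s)\le c_1$ and $N(t)\ge e^{-c_1t}$ for $t\ge s$. Since $1-2/\bar q=2/m$, inequality (3), Hölder's inequality and Fact 1 give
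$$
\int_{\{\|A_t\|\ge2\}}|\nabla Q_t\varphi|^2d\mu_t\le\frac1t\,\mathbb E\big[\varphi(X)^2\mathbf 1_{\{\|A_t(Y_t)\|\ge2\}}\big]\le\frac{e^{-2c_1t}}t\le\frac{e^{-c_1t}}tN(t).
$$
Outside this set, $\nabla^2V_t\succeq(t^{-1}-2t^{-2})I$. Thus (6) yields $R'\le-(t^{-1}-2t^{-2})(R-t^{-1}e^{-c_1t})$, and so
$$
(tR)'\le\frac2{t^2}(tR)+\frac{e^{-c_1t}}t.
$$
Grönwall's inequality gives $tR(t)\le e^{2/s}(c_1s+1)\le s$ for all $t\ge s$. Integrating $(\log N)'=-R$, we get
$$
N(t)\ge N(s)(s/t)^s. \tag{10}
$$

Now suppose that $\varphi\perp\mathcal P_n$. Expand $x\mapsto\gamma_t(y-x)$ at $x=0$ to order $n$. The polynomial part integrates to zero against $\varphi\,d\mu$. The remainder has $L^1(dy)$ norm at most $C_n|x|^{n+1}t^{-(n+1)/2}$. Therefore $\|Q_t\varphi\|_{L^1(\mu_t)}=O(t^{-(n+1)/2})$ as $t\to\infty$.

Both the $L^1(\mu_t)$ and the $L^{\bar q}(\mu_t)$ norms of $Q_t\varphi$ are at most one, so interpolation gives
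$$
N(t)\le\|Q_t\varphi\|_{L^1(\mu_t)}^{2/m}=O(t^{-(n+1)/m}).
$$
Comparing exponents with (10) gives $n+1\le ms$. $\blacksquare$

### B.4 Proof of Proposition 9

We need two lemmas, proved in Appendix C. The first gives a Lipschitz function that separates typical points from points of large posterior covariance.

**Lemma 11.** *Let $r\ge C\Lambda^2$ and $t\ge4r$. There is a smooth 1-Lipschitz function $\Psi\ge0$ such that $\bar\Psi(y):=\mathbb E[\Psi(Y_{2r})\mid Y_t=y]$ has the following properties.*

*(a) $\mathbb P\big(\bar\Psi(Y_t)\ge\frac12\sqrt{c_0}\,r\big)\ge0.9$.*

*(b) If $\|A_t(y)\|=9$, then $\bar\Psi(y)\le\frac14\sqrt{c_0}\,r$.*

*(c) If $\|A_t(y)\|\le9$, then $\big|t\nabla\bar\Psi(y)-2r\,\mathbb E[\nabla\Psi(Y_{2r})\mid Y_t=y]\big|\le C\sqrt\Lambda$.*

The second lemma replaces a direction that depends on $Y_{2r}$ by a fixed direction.

**Lemma 12.** *Let $r\ge C\Lambda^2$, $\lambda\ge2$ and $t\ge Cr\lambda^3$. Let $v$ be a measurable vector field with $|v|\le1$. Let $\theta$ be a random vector with $|\theta|\le1$ that is conditionally independent of $Y_{2r}$ given $Y_t$. Then*
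$$
\mathbb Ee^{\lambda\langle\theta,v(Y_{2r})\rangle}\le8\max_{|u|\le1}\mathbb Ee^{\lambda\langle\theta,u\rangle}.
$$

To prove the proposition, set
$$
\ell=C_1L\sqrt\Lambda,\qquad r=C_2L\Lambda^2,\qquad \lambda=6r\ell^3/c_2 .
$$
We choose $C_1$, then $C_2$, then the constant in the proposition to be sufficiently large. Since $r\lambda^3=O(L^{13}\Lambda^{12.5})$, both lemmas apply and $\lambda\le t^{1/3}$. Write $Y=Y_t$, $b=b_t$ and $v=-\nabla\Psi$.

**Step 1: coupling.** Let $f$ be 1-Lipschitz and let $\alpha=c/\sqrt\Lambda\le1$. Gaussian concentration conditionally on $X$, followed by Fact 2 for $H_tf$, gives
$$
\mathbb Ee^{\alpha(f(Y)-\mathbb Ef(Y))}\le3e^{t/2}.
$$
The Donsker–Varadhan inequality and Kantorovich duality then give $\mathcal W_1(\nu,\mu_t)\le CL\sqrt\Lambda\,t$.

Generate $Y^*\sim\nu$ from $Y$ through an optimal coupling, using fresh randomness. By (2), $I\preceq Db\preceq2I$. Let $\Omega$ be the event that
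$$
|b(Y^*)-b(Y)|\le\ell t,\qquad \|A_t(Y)\|<2,\qquad \bar\Psi(Y)\ge\tfrac12\sqrt{c_0}\,r .
$$
Markov's inequality, Fact 1 and Lemma 11(a) give $\mathbb P(\Omega)\ge1/2$. Define
$$
\theta=\mathbf 1_\Omega\,\frac{b(Y^*)-b(Y)}{\ell t}.
$$

**Step 2: $\theta$ correlates with $v$.** Fix $(Y,Y^*)$ in $\Omega$. The map $b$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism of $\mathbb R^d$. Define a path from $Y$ to $Y^*$ by $b(y_\tau)=b(Y)+\tau\ell t\theta$, for $0\le\tau\le1$.

Since $\|A_t(Y^*)\|\ge9$, there is a first time $\tau^*\le1$ at which $\|A_t(y_\tau)\|=9$. We have $\dot y_\tau=\ell t(I+A_t/t)^{-1}\theta$. Hence, on $[0,\tau^*]$,
$$
|\dot y_\tau|\le\ell t,\qquad |\dot y_\tau-\ell t\theta|\le9\ell,\qquad |a_t(y_\tau)-a_t(Y)|\le9\ell. \tag{11}
$$

By Lemma 11(b) and the mean value theorem, some $\tau\le\tau^*$ satisfies $-\langle\nabla\bar\Psi(y_\tau),\dot y_\tau\rangle\ge\frac14\sqrt{c_0}\,r$. Let $\pi_y$ be the law of $Y_{2r}$ given $Y_t=y$. Lemma 11(c) and (11) give
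$$
2r\ell\int\langle\theta,v\rangle\,d\pi_{y_\tau}\ \ge\ \tfrac14\sqrt{c_0}\,r-\frac{18r\ell}t-C\sqrt\Lambda\,\ell\ \ge\ \tfrac15\sqrt{c_0}\,r .
$$
Therefore $\int\langle\theta,v\rangle\,d\pi_{y_\tau}\ge4c_2/\ell$.

The laws $\pi_y$ form an exponential family with natural parameter $y/(t-2r)$ and mean $(1-2r/t)a_t(y)+(2r/t)y$. In such a family, the symmetrized relative entropy is the inner product of the parameter difference and the mean difference. By (11),
$$
\mathrm{KL}(\pi_{y_\tau}\|\pi_Y)\le\frac{\ell t}{t-2r}\,(9+2r)\ell\le6r\ell^2 .
$$
The Donsker–Varadhan inequality now shows that, on $\Omega$,
$$
\int e^{\lambda\langle\theta,v\rangle}d\pi_Y\ge\exp\big(4c_2\lambda/\ell-6r\ell^2\big)=e^{18r\ell^2}.
$$
Taking expectations gives $\mathbb Ee^{\lambda\langle\theta,v(Y_{2r})\rangle}\ge\frac12e^{18r\ell^2}$.

**Step 3: fixing the direction.** By Lemma 12, some $u$ with $|u|\le1$ satisfies $\mathbb Ee^{\lambda\langle\theta,u\rangle}\ge2e^{12r\ell^2}$. The integrand is at most $e^\lambda$, so $\lambda\langle\theta,u\rangle>12r\ell^2$ with probability at least $e^{-\lambda}$. On that event,
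$$
\langle u,b(Y^*)-b(Y)\rangle>2c_2t .
$$
The function $\langle u,b\rangle$ is 2-Lipschitz with mean zero under $\mu_t$, and $C_P(\mu_t)\le2t$. Fact 2 gives $\mathbb P(\langle u,b(Y)\rangle\le-c_2t)\le3e^{-c_2\sqrt t/3}$. Since $\lambda\le t^{1/3}$,
$$
\nu(\langle u,b\rangle\ge c_2t)\ge e^{-\lambda}-3e^{-c_2\sqrt t/3}\ge e^{-\sqrt t}.\qquad\blacksquare
$$

### B.5 Proof of Proposition 10

By (7), $R_\varphi(s)\le\kappa$ and $N_\varphi(t)\ge e^{-\kappa t}$ for $t\ge s$. If $R_\varphi(2s)\le\kappa-c_3$, then $T=1$ works, because $R_\varphi$ is nonincreasing. We may therefore assume that $R_\varphi>\kappa-c_3$ on $[s,2s]$.

**Step 1: the energy lies where the covariance is large.** Some $t\in[s,2s]$ satisfies $-R_\varphi'(t)\le c_3/s\le2c_3/t$. Put $g=Q_t\varphi$. On $\{\|A_t\|<9\}$, we have $\nabla^2V_t\succeq I/(2t)$. By (6), this set contributes at most $4c_3N_\varphi(t)$ to $D_\varphi(t)$. Hence
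$$
\mathcal J:=\int_{\{\|A_t\|\ge9\}}|\nabla g|^2d\mu_t\ge(\kappa-5c_3)N_\varphi(t)\ge\frac{c_1}2e^{-\kappa t}.
$$

Let $\nu=\mathcal J^{-1}|\nabla g|^2\mathbf 1_{\{\|A_t\|\ge9\}}\,\mu_t$. By (3), its density has $L^{\bar q/2}(\mu_t)$ norm at most $1/\mathcal J$. Bounding relative entropy by the Rényi divergence of order $\bar q/2$ gives
$$
\mathrm{KL}(\nu\|\mu_t)\le\frac m2\log\frac1{\mathcal J}\le mKt .
$$
Let $u$ be the vector given by Proposition 9 with $L=mK$.

**Step 2: an exponential multiplier.** Let $\psi=\varphi\,e^{\eta\langle u,x\rangle}$. By (8), $\|\psi\|_2\le2$. Write $z=y+t\eta u$. Completing the square gives
$$
Q_t\psi(y)=g(z)\,w(y),\qquad w(y)=e^{\eta\langle u,y\rangle+t\eta^2|u|^2/2}\,\frac{\rho_t(z)}{\rho_t(y)} .
$$
By (2), $|\nabla\log w(y)|=|a_t(z)-a_t(y)|/t\le1$. Therefore
$$
w(y)^2|\nabla g(z)|^2\le2|\nabla Q_t\psi(y)|^2+2\,Q_t\psi(y)^2. \tag{12}
$$
Convexity of $V_t$ gives $V_t(y)-V_t(z)\ge-\eta\langle u,z-a_t(z)\rangle$. It follows that
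$$
w(y)^2\rho_t(y)=\rho_t(z)\,e^{2\eta\langle u,z\rangle-t\eta^2|u|^2+V_t(y)-V_t(z)}\ge\rho_t(z)\,e^{\eta\langle u,b_t(z)\rangle-t\eta^2}.
$$
Integrate (12) against $\rho_t(y)\,dy$. Since $\eta c_2-\eta^2\ge8c_3$, Proposition 9 gives
$$
2D_\psi(t)+2N_\psi(t)\ge\mathcal J\int e^{\eta\langle u,b_t\rangle-t\eta^2}d\nu\ge\frac{c_1}2\,e^{-\sqrt t}\,e^{-(\kappa-8c_3)t}. \tag{13}
$$

We claim that $N_\psi(t)\ge\beta:=e^{-(\kappa-4c_3)t}$. Applying (7) to $\psi/2$ gives $D_\psi(t)\le t^{-1}N_\psi(t)\log(4/N_\psi(t))$. The function $x\log(4/x)$ increases on $(0,1]$, and $\beta\le1$. If $N_\psi(t)<\beta$, the left side of (13) would thus be at most $2(K+2)\beta$. This is impossible for $t\ge s_0$, which proves the claim.

**Step 3: a polynomial multiplier.** Let $T$ be the Taylor polynomial of $e^{\eta\langle u,x\rangle}$ of degree $\lceil4Ks\rceil$. By (8), $\|T\|_{2m}\le2$ and
$$
\|\psi-\varphi T\|_2\le2^{-4Ks}\le\tfrac12\sqrt\beta .
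$$
Since $Q_t$ is a contraction, $N_{\varphi T/2}(t)\ge\beta/16\ge e^{-(\kappa-c_3)t}$. Also $\|\varphi T/2\|_2\le1$. By (7), $N_{\varphi T}(S)\ge e^{-(\kappa-c_3)S}$ for all $S\ge t$, and in particular for $S\ge2s$. $\blacksquare$

## C Additional Technical Proofs

### C.1 Proof of Lemma 7

We repeat the computation because our class of functions differs from that of Klartag and Putterman (2021).

The spatial derivatives of $g=Q_s\varphi$ are, up to powers of $s$, joint cumulants of $\varphi$ and the coordinates under the strongly log-concave law $\mu_{s,y}$. They and $g$ are bounded by constant multiples of $(Q_s|\varphi|^{\bar q})^{1/\bar q}$, and hence of $\rho_s^{-1/\bar q}$. Moreover, $\nabla V_s$ is Lipschitz and $\rho_s$ decays exponentially. These bounds are locally uniform in $s>0$. Since $\bar q>2$, all integrands below decay exponentially, which justifies differentiation and integration by parts. Also $N_\varphi>0$, because Gaussian convolution is injective.

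Let $\mathsf D=\partial_s+\frac12\nabla V_s\cdot\nabla$ be the derivative along the probability flow, so that $\frac d{ds}\int G_s\,d\mu_s=\int\mathsf DG_s\,d\mu_s$. Let $\mathcal L=\Delta-\nabla V_s\cdot\nabla$. Both $\rho_s$ and $g\rho_s$ solve the heat equation, so
$$
\mathsf Dg=\tfrac12\mathcal Lg,\qquad \mathsf D\nabla g=\tfrac12\nabla\mathcal Lg-\tfrac12\nabla^2V_s\nabla g .
$$
Integration by parts gives $N_\varphi'=-D_\varphi$ and
$$
D_\varphi'=-\int(\mathcal Lg)^2d\mu_s-\int\langle\nabla^2V_s\nabla g,\nabla g\rangle\,d\mu_s .
$$
By Cauchy–Schwarz, $D_\varphi^2\le N_\varphi\int(\mathcal Lg)^2d\mu_s$. Substituting into $R_\varphi'=D_\varphi'/N_\varphi+R_\varphi^2$ proves (6). $\blacksquare$

### C.2 Proof of Lemma 11

Let $F=1$ on $\{\|A_r\|\ge2\}$ and $F=e^{-r}$ elsewhere. Define
$$
M(w)=\mathbb E[F(Y_r)\mid Y_{2r}=w]\in(0,1),\qquad \Psi=\sqrt{2r\log(1/M)} .
$$
By (4) with $s=r$, we have $|\nabla\Psi|\le1$.

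**(a)** Fact 1 gives $\mathbb EM(Y_{2r})\le2e^{-c_0r}$. Hence
$$
\mathbb P\big(\Psi(Y_{2r})<\sqrt{c_0}\,r\big)=\mathbb P\big(M(Y_{2r})>e^{-c_0r/2}\big)\le\tfrac1{20}.
$$
With probability at least $0.9$, the conditional probability of this event given $Y_t$ is at most $1/2$. Since $\Psi\ge0$, this proves (a).

For the other two parts, we use the Brownian bridge. Given $Y_t=y$ and for $\tau<t$,
$$
Y_\tau\overset d=\Big(1-\frac\tau t\Big)X_y+\frac\tau t\,y+\sqrt{\tau\Big(1-\frac\tau t\Big)}\,Z, \tag{14}
$$
where $X_y\sim\mu_{t,y}$ and $Z$ is an independent standard Gaussian vector. If $\|A_t(y)\|\le9$, Fact 2 gives $C_P(\mu_{t,y})\le C\Lambda$. For $\tau\in\{r,2r\}$, the law in (14) then has Poincaré constant at most $2\tau$.

**(b)** Let $\mathbf e$ be a unit top eigenvector of $A_t(y)$. Write $\mathbb E_y$, $\mathbb P_y$ and $\mathrm{Var}_y$ for conditioning on $Y_t=y$. The law of total variance gives
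$$
9=\mathbb E_y\langle A_r(Y_r)\mathbf e,\mathbf e\rangle+\mathrm{Var}_y\langle a_r(Y_r),\mathbf e\rangle .
$$
By (2), $|\nabla\langle a_r,\mathbf e\rangle|^2=|A_r\mathbf e|^2/r^2\le\langle A_r\mathbf e,\mathbf e\rangle/r$. The Poincaré inequality therefore bounds the second term by twice the first. Thus
$$
3\le\mathbb E_y\langle A_r(Y_r)\mathbf e,\mathbf e\rangle\le2+r\,\mathbb P_y(\|A_r(Y_r)\|\ge2).
$$
By the Markov property, $\mathbb E_yM(Y_{2r})\ge1/r$. So $M(Y_{2r})\ge1/(2r)$ with conditional probability at least $1/(2r)$, and on that event $\Psi(Y_{2r})\le\sqrt{2r\log(2r)}$. Applying the exponential bound of Fact 2 to $-\Psi$ gives
$$
\bar\Psi(y)\le\sqrt{2r\log(2r)}+2\sqrt r\log(6r)\le\tfrac14\sqrt{c_0}\,r .
$$

**(c)** Let $\widetilde\Psi(x,y)$ be the average of $\Psi$ over $Z$ in (14), with $\tau=2r$ and $X_y=x$. It is 1-Lipschitz in $x$, and $\bar\Psi(y)=\int\widetilde\Psi(x,y)\,\mu_{t,y}(dx)$. Differentiating gives
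$$
t\nabla\bar\Psi(y)=2r\,\mathbb E_y\nabla\Psi(Y_{2r})+\mathrm{Cov}_{\mu_{t,y}}\big(\widetilde\Psi(x,y),x\big).
$$
The last term has norm at most $\sqrt{C_P(\mu_{t,y})\,\|A_t(y)\|}\le C\sqrt\Lambda$. $\blacksquare$

### C.3 Proof of Lemma 12

Write $U=Y_{2r}$, and let $\mathcal S\ge1$ be the maximum in the statement. Let $G$ be an independent standard Gaussian vector. For $|z|\le1$, put $\Phi_G(z)=\exp(\sqrt\lambda\langle G,z\rangle-\lambda|z|^2/2)$. Then
$$
\mathbb E[\Phi_G(z)\Phi_G(z')]=e^{\lambda\langle z,z'\rangle},\qquad \mathbb E\Phi_G(z)^2\le e^\lambda,\qquad \mathbb E\Phi_G(z)^4\le e^{6\lambda}.
$$
Let $\widetilde\Phi_G$ be $\Phi_G$ clipped to $[e^{-4\lambda},e^{4\lambda}]$. Since $|\Phi_G-\widetilde\Phi_G|\le e^{-4\lambda}(1+\Phi_G^2)$, Cauchy–Schwarz gives
$$
\big|e^{\lambda\langle z,z'\rangle}-\mathbb E[\widetilde\Phi_G(z)\Phi_G(z')]\big|\le2e^{-\lambda/2}\le1. \tag{15}
$$

For fixed $G$, let $F_G(y)=\mathbb E[\widetilde\Phi_G(\theta)\mid Y_t=y]$. By conditional independence,
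$$
M_G(w):=\mathbb E[\widetilde\Phi_G(\theta)\mid U=w]=H_{t-2r}F_G(w).
$$
Apply (4) to the Gaussian kernel and the function $e^{-4\lambda}F_G$, which takes values in $[e^{-8\lambda},1]$. This shows that $\log M_G$ is $\sqrt{32\lambda/t}$-Lipschitz.

Let $\bar M_G=\int M_G\,d\mu_{2r}$. Jensen's inequality, Fact 2 and $C_P(\mu_{2r})\le3r$ give
$$
\mathbb P\big(M_G(U)>e\bar M_G\mid G\big)\le3\exp\Big(-\sqrt{\frac t{96r\lambda}}\Big)\le e^{-9\lambda}.
$$
By Cauchy–Schwarz, this event contributes at most $e^{4\lambda}e^{\lambda/2}e^{-9\lambda/2}=1$ to $\mathbb E[M_G(U)\Phi_G(v(U))]$. Hence, by (15),
$$
\mathbb Ee^{\lambda\langle\theta,v(U)\rangle}\le2+e\,\mathbb E[\bar M_G\Phi_G(v(U))].
$$
The last expectation equals $\mathbb E[\widetilde\Phi_G(\theta')\Phi_G(v(U))]$, where $\theta'$ is a copy of $\theta$ independent of $(G,U)$. By (15), it is at most $\mathcal S+1$. Finally, $2+e(\mathcal S+1)\le8\mathcal S$. $\blacksquare$

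## D Derivation of Results in Section 3.3

### D.1 Proofs of the Corollaries

We use the following guarantee (Kalai et al., 2008, Theorem 5 and its proof). With $\mathrm{poly}((d+1)^k,1/\epsilon)$ time and samples, degree-$k$ $L_1$ regression returns a classifier with expected error at most
$$
\tfrac12\inf_{P\in\mathcal P_k}\mathbb E|\xi-P(X)|+\epsilon. \tag{16}
$$

**Corollary 2.** Every classifier $F$ satisfies $\mathbb E|\xi-H_{\sigma^2}F(X)|=2\,\mathbb P(F(X+\sigma Z)\ne\xi)$. Theorem 1(a) gives $\mathcal E_{k,1}(H_{\sigma^2}F)\le\epsilon$, and (16) gives the claim. If $F$ depends on a $d'$-dimensional orthogonal projection, then so does $H_{\sigma^2}F$. In that case, apply Theorem 1 to the projected law, which is again isotropic and log-concave. $\blacksquare$

**Corollary 3.** Put $\delta=\epsilon/\Gamma$ and $f=F\min(1,\delta_F/\delta)$. This function is $1/\delta$-Lipschitz and locally constant on $\{\delta_F>\delta\}$. Hence $\|f-F\|_1\le\epsilon$ and $\|\nabla f\|_2^2\le\Gamma^2/\epsilon$. Theorem 1(b) gives $\mathcal E_{k,1}(F)\le2\epsilon$, and (16) gives the claim. $\blacksquare$

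**Corollary 4.** The function $h=d(\nu_1-\nu_2)/d\mu$ satisfies $|h|\le B$ and $h\perp\mathcal P_k$. For every 1-Lipschitz $f$, Theorem 1(b) gives $\int fh\,d\mu\le B\,\mathcal E_{k,1}(f)\le\epsilon$. $\blacksquare$

### D.2 Proof of Proposition 5

**(i)** Let the coordinates be independent exponential variables of mean one. This law is isotropic after a translation. Let $\tau$ be the median of $\max_ix_i$, so that $1/(2d)\le e^{-\tau}\le1/d$. Put
$$
f=\max_ix_i-\tau,\qquad h=\mathrm{sign}f=1-2\prod_i\mathbf 1_{\{x_i\le\tau\}}.
$$
Then $\int h\,d\mu=0$ and $\int fh\,d\mu\ge\mu(f\ge1)\ge1-e^{-1/(2e)}\ge1/7$. The maximum has variance $\sum_{j\le d}j^{-2}\le2$, so $\|f\|_1\le\sqrt2$.

By Hölder's inequality and Fact 4, the coefficient of $\mathbf 1_{\{x_1\le\tau\}}$ on the orthonormal polynomial of degree $j\ge1$ is at most $C^jd^{-3/4}$ in absolute value. Expanding the product, the projection of $h$ onto $\mathcal P_k$ has squared norm at most
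$$
4\big((1+C^kd^{-3/2})^d-1\big)\le8C^kd^{-1/2},
$$
provided that $C^k\le\sqrt d$.

Suppose that $P\in\mathcal P_k$ and $\|f-P\|_1\le1/14$. Then $\|P\|_2\le2C^k$ by Fact 4, and
$$
\tfrac1{14}\le\int hP\,d\mu\le C^{k+1}d^{-1/4}.
$$
This is impossible when $k\le c\log d$ and $d$ is large.

**(ii)** Let $\mu$ have density $\rho(x)=\frac12\,\mathrm{sech}(\pi x/2)$. It is isotropic and log-concave, with characteristic function $\mathrm{sech}\,\omega$. We use the classical Meixner–Pollaczek expansion
$$
\cosh(\omega)\,e^{i\omega x}=\sum_{j\ge0}p_j(x)\tanh^j\omega,\qquad\deg p_j=j .
$$
The $p_j$ are orthonormal, because $\cosh\omega\cosh\omega'\,\mathrm{sech}(\omega-\omega')=(1-\tanh\omega\tanh\omega')^{-1}$. Hence every $S\in\mathcal P_k$ satisfies
$$
|\mathbb ES(X)e^{i\omega X}|\le\frac{\sqrt{k+1}}{\cosh\omega}\,\|S\|_2 . \tag{17}
$$

Let $P\in\mathcal P_k$. Nikolskii's inequality states that $\sup_I|P|\le C(k+1)^2\int_I|P|$ on each unit interval $I$. It gives $\sup|P\rho|\le C(k+1)^2\|P\|_1$. Since $2\rho(2x)\le4\rho(x)^2$, we obtain
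$$
\mathbb EP(X/2)^2\le C(k+1)^2\|P\|_1^2. \tag{18}
$$

Take $f(x)=\cos(2\omega x)/(2\omega)$ and $h(x)=2\cos(2\omega x)\rho(2x)/\rho(x)$. Then $f$ is 1-Lipschitz, $|h|\le2$, and $\int fh\,d\mu=\mathbb E\cos^2(\omega X)/(2\omega)\ge1/(4\omega)$.

If $\|f-P\|_1\le1/(16\omega)$, then $\|P\|_1\le1/\omega$. By (17) and (18),
$$
\frac1{8\omega}\le\int Ph\,d\mu=\mathbb E[P(X/2)\cos(\omega X)]\le\frac{C(k+1)^{3/2}e^{-\omega}}\omega .
$$
This fails for $\omega=C'\log k$ when $C'$ is a large constant. Hence $\mathcal E_{k,1}(f)\ge c/\log k$. $\blacksquare$
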